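\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cube}{\{0,1\}^n}

\begin{document}

\title{Size \& Curvature of Parabolic Relaxations for MINLP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A parabolic relaxation replaces a constraint function of a Mixed-Integer Nonlinear Program (MINLP) by a maximum of paraboloids. In dimension $n$ this takes exponentially many paraboloids. Each of them is linear in the variables and their squares, however, so the family may have a small extended formulation. We show that this depends on the curvature of the paraboloids.

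For integer variables we determine the threshold exponent. Curvature $L$ suffices for every $L$-Lipschitz function if size is ignored. With curvature $nL$, up to a logarithm, every efficiently computable such function has a formulation of quasi-polynomial size. With curvature $n^{1-\eta}L$, for any fixed $\eta>0$, an explicit polynomial-time function requires size $\exp(n^c)$.

The lower bound also holds for continuous variables. In particular, there is a polynomial-time convex function of condition number $1+O(n^{-1+\eta})$ that no linear program of size below $\exp(n^c)$ approximates. The proof establishes an integrality gap of $n^{1-\eta}$ for all small linear relaxations of a nearest codeword problem.
\end{abstract}

\maketitle

\section{Introduction}

Our starting point is the problem
\begin{equation}\label{minlp}
 \min\ c(\vx,\vy)\qquad\text{s.t.}\qquad f_j(\vx)\le y_j,\quad j\in J,\qquad \vx\in\dom\cap(\Z^p\times\R^{n-p}),
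\end{equation}
where $c$ is linear, $\dom$ is a box, and each $f_j$ is Lipschitz continuous with respect to the 1-norm. G\"o\ss, Burlacu and Martin~\cite{GBM} relax~\eqref{minlp} by replacing each $f_j$ with a maximum of separable quadratic underestimators, called paraboloids. Their existence proof uses one paraboloid per grid point, and hence exponentially many in~$n$. Their computations, like the faster method of G\"o\ss~\cite{Goess}, therefore treat univariate functions.

As noted in~\cite{GBM}, a solver introduces variables for the squares $x_i^2$, after which every paraboloid is a linear inequality. Exponentially many linear inequalities can have a small extended formulation~\cite{Yan}. For instance, the construction of Ben-Tal and Nemirovski~\cite{BTN} approximates $\|\vx\|_2^2$ on a fixed cube with $O(n\log(n/\eps))$ inequalities. It is thus natural to ask whether the parabolic relaxation of every efficiently computable function can be compressed without making it weaker.

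Existing results point in both directions. Rothvo\ss~\cite{Rot} showed that polynomial-time optimization does not imply a small extended formulation. His example is a polytope, whereas a smooth function becomes very well conditioned once a large paraboloid is added. On the other hand, subtraction can help exponentially~\cite{BHKL}. Kolman, Kore\v{c}ek and Tiwary~\cite{KKT}, and the concurrent work they discuss, show that differences of two small linear programs capture polynomial-time optimization. In our setting the subtracted function is a paraboloid, and the question is how large it must be.

This question leads to the matrix of Hamming distances between two sets, minus a constant. Hrube\v{s}~\cite{Hru} bounded its nonnegative rank by circuit size when the constant is sufficiently small. Strong lower bounds for approximate formulations are known for cliques~\cite{BM} and constraint satisfaction~\cite{CLRS,KMR}. Lower bounds for decoding by specific hierarchies appear in~\cite{GL}. The recent preprint~\cite{BI} obtains exponential lower bounds from bounded independence, which is also one of our ingredients. We are not aware of an earlier lower bound for explicit functions whose condition number tends to one, nor of an $n^{1-\eta}$ gap for general linear relaxations of the nearest codeword problem.

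Section~\ref{sec:results} states the results. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:conclusion} lists what remains open. Four lemmata are proved in Appendix~\ref{app}.

\subsection{Contribution}

We show that a small formulation forces a polynomial increase in curvature, and that such an increase is enough. The table shows the worst-case curvature for efficiently computable $L$-Lipschitz functions, up to factors $n^{o(1)}$ and logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & unrestricted size & quasi-polynomial size\\
\midrule
integer variables, exact & $L$ & $nL$\\
continuous variables, accuracy $\eps$ & $nL^2/\eps$ & between $n^2L^2/\eps$ and $n^3L^2/\eps$\\
\bottomrule
\end{tabular}
\end{center}
The main result is the lower bound. Its core is a positivity statement: a bounded nonnegative function on the discrete cube, slightly smoothed and then truncated to low degree, remains almost nonnegative on a suitable exponentially sparse code.

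\subsection{Notation}

Vectors of variables are bold, $[n]=\{1,\dots,n\}$, and $z_-=\max\{-z,0\}$. Lipschitz constants of real functions refer to the 1-norm, and those of gradients to the Euclidean norm $\|\cdot\|$. The Hamming distance is $d_H$.

We identify $\cube$ with $\F_2^n$. A function $F$ from $\cube$ to a Euclidean space has an expansion $F=\sum_S\hat F(S)\chi_S$ with $\chi_S(\vx)=(-1)^{\sum_{i\in S}x_i}$. Its \emph{degree} is the largest $|S|$ that occurs. For $B\subseteq[n]$, its \emph{$B$-degree} is the largest $|S\cap B|$. We write $F^{\le D}$ for the truncation to degree $D$, and
\[
 \partial_JF=\sum_{S\supseteq J}\hat F(S)\chi_{S\setminus J}.
\]
Flipping bit $i$ changes $F$ by $\pm2\partial_{\{i\}}F$.

A random $\vx$ is \emph{$k$-wise uniform} if $\E\chi_S(\vx)=0$ for $1\le|S|\le k$. If $\vx$ is $2D$-wise uniform and $F$ has degree at most $D$, then
\begin{equation}\label{parseval}
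 \E\|F(\vx)\|^2=\sum_S\|\hat F(S)\|^2 .
\end{equation}

\section{Parabolic Approximation -- Size \& Curvature}\label{sec:results}

Let $X$ be a box $\dom$ or its set of integer points. Finitely many paraboloids
\[
 p^l(\vx)=\sum_{i=1}^n(\alpha_i^lx_i^2+\beta_i^lx_i)+\gamma^l,\qquad l\in[K],
\]
form a \emph{parabolic approximation} of $f$ on $X$ with \emph{accuracy} $\eps$ if
\[
 f(\vx)-\eps\le\max_{l\in[K]}p^l(\vx)\le f(\vx)\qquad\text{for all }\vx\in X.
\]
These are conditions (C1) and (C2) of~\cite{GBM}. The \emph{linearization} is the polyhedron
\[
 \Bigl\{(\vx,\vz,y)\in\dom\times\R^n\times\R \Bigm| \sum_i(\alpha_i^lz_i+\beta_i^lx_i)+\gamma^l\le y,\ l\in[K]\Bigr\}.
\]
The \emph{size} of a polyhedron is the least number of inequalities of a polyhedron that projects onto it. Arbitrary real coefficients are allowed. The size of an approximation is that of its linearization. Its \emph{curvature} is the least $\lambda\ge0$ with $\alpha_i^l\ge-\lambda$ for all $i,l$.

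Curvature governs the loss in spatial branch-and-bound. On a node with widths $\Delta_i$, the usual convexification gives $x_i^2\le z_i\le x_i^2+\Delta_i^2/4$. A paraboloid can thereby lose up to $\lambda\sum_i\Delta_i^2/4$.

Let $f$ be $L$-Lipschitz. On integer points, the paraboloids $f(\va)-L\|\vx-\va\|^2$, $\va\in X$, give accuracy zero and curvature $L$. On a box, the paraboloids $f(\va)-\eps/2-\frac{nL^2}{2\eps}\|\vx-\va\|^2$, with $\va$ on a fine grid, give accuracy $\eps$. This is essentially the construction of~\cite{GBM}. Neither curvature is compatible with small size.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1)$ there are $c>0$ and, for infinitely many $n$, functions $f_n:\R^n\to\R$ with the following properties, where $\dom=[-1,2]^n$.
\begin{enumerate}
\item[(a)] One algorithm evaluates all $f_n$ at rational points in time polynomial in the input length and the number of requested digits.
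\item[(b)] The function $f_n$ is 1-Lipschitz on $\dom$, and its gradient is 1-Lipschitz.
\item[(c)] Every parabolic approximation of $f_n$ on $\dom\cap\Z^n$ with accuracy and curvature at most $n^{1-\eta}$ has size at least $\exp(n^c)$.
\end{enumerate}
\end{theorem}

An approximation on $\dom$ is also one on $\dom\cap\Z^n$. With $L=1$ and $\eps=n^{1-\eta}$, the theorem therefore excludes curvature $n^{2-2\eta}L^2/\eps$ for continuous variables. For integer variables, the exponent in (c) is optimal.

\begin{theorem}[Upper bound]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f:\{0,\dots,U\}^n\to\Z$ be $L$-Lipschitz, with $L$ a positive integer, and computed by a Boolean circuit of size $T\ge nU+\log_2L$. Then $f$ has a parabolic approximation with accuracy zero, curvature at most $16nL(\log_2U+2)$, and size $T^{O(\log T)}$.
\item[(b)] Let $f:[0,1]^n\to\R$ be $L$-Lipschitz and $0<\eps\le L/2$. There is an integer $U=O(n^2(L/\eps)\log(nL/\eps))$ with the following property. If a circuit of size $T\ge nU+2$ maps each $\va\in\{0,\dots,U\}^n$ to an integer within distance one of $Uf(\va/U)/L$, then $f$ has a parabolic approximation with accuracy $\eps$, curvature $O(n^3(L^2/\eps)\log^2(nL/\eps))$, and size $T^{O(\log T)}$.
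\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} also has a purely convex consequence. The approximation of Ben-Tal and Nemirovski does not survive a small, efficiently computable perturbation of the Hessian.

\begin{corollary}\label{cor:convex}
The function $\|\vx\|^2+n^{-1+\eta}f_n(\vx)$ is computable in polynomial time and strongly convex, with condition number $1+O(n^{-1+\eta})$. If a convex piecewise linear function $g$ is within $1/2$ of it on $[-1,2]^n$, then the epigraph of $g$ over this box has size at least $\exp(n^c)$.
\end{corollary}

\begin{proof}
Put $\lambda=n^{1-\eta}$. Then $\lambda(g(\vx)-\frac12-\|\vx\|^2)$ is a parabolic approximation of $f_n$ with accuracy and curvature $\lambda$. Its linearization is an affine preimage of the epigraph of $g$.
\end{proof}

\section{Small Curvature -- Lower Bound}\label{sec:lower}

Fix an integer $m\ge113/\eta$. Let $s$ be a power of two, and put
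\begin{equation}\label{parameters}
 t=s^6,\qquad q=t^{2m},\qquad n=q^m,\qquad D=n/q^{10},\qquad r=q^{110}.
\end{equation}
All these numbers are fixed powers of $s$. Throughout, $s$ is sufficiently large in terms of $m$.

\subsection{The Code \& the Function}

The hard function vanishes on a binary code and is large on almost all of the cube. The code is a subfield subcode of a Reed--Muller code.

\begin{lemma}\label{le:code}
There are a linear code $C\subseteq\F_2^n$, a random set $B\subseteq[n]$ of size $q$, and a function $R:\cube\to\Z$ such that:
\begin{enumerate}
\item[(a)] every nonzero word of $C^\perp$ has weight at least $n/q$;
\item[(b)] $\Pr[i\in B]=q/n$ for all $i$, and $\Pr[J\subseteq B]\le(q/n)^{|J|}$ whenever $|J|\le t$;
\item[(c)] for every outcome of $B$, the support of each word of $C^\perp$ meets $B$ in zero or in more than $t$ positions;
\item[(d)] $R$ is 1-Lipschitz and vanishes on $C$, and the set $A=\{\va\mid R(\va)\ge8n/q^2\}$ has density at least $1-n^{-2}$.
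\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:function}
For the function $R$ constructed in Lemma~\ref{le:code}, $R/8$ extends to a function $f_n:\R^n\to\R$ that satisfies Theorem~\ref{thm:lower}(a) and (b).
\end{lemma}

The proofs are in Appendices~\ref{app:code} and~\ref{app:function}.

Call a distribution on $\F_2^n$ \emph{invariant} if adding any word of $C$ preserves it. Under such a distribution, $\chi_S$ has mean zero unless $S$ is the support of a word of $C^\perp$. Since $2D<n/q$, invariant distributions are $2D$-wise uniform.

\subsection{Local Polynomials}

The next lemma concerns functions whose derivatives are small relative to their value, on average over the directions. On a random subcube, powers of the norm of such a function are close to polynomials of low degree. Relative derivative bounds and hybrid arguments are used in a related way for Gaussian polynomials by O'Donnell, Servedio and Tan~\cite{OST} and by Kelley and Meka~\cite{KM}. An earlier invariance principle for Reed--Muller codes appears in~\cite{short}.

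\begin{lemma}\label{le:local}
Let $128\le w\le2^s$ and $\alpha\in\{\frac12,-4\}$. Let $F$ map $\cube$ to a Euclidean space, with first coordinate identically one. Let $\vx$ be $(2\deg F)$-wise uniform. Let $B$ be an independent random set of size $w$ with $\Pr[J\subseteq B]\le(w/n)^{|J|}$ for $|J|\le s^2$. Assume that
\begin{equation}\label{hyp1}
 \sum_S\|\hat F(S)\|^2(1+w^7/n)^{|S|}\le8^s
\end{equation}
and that, with probability at least $1-2^{-s}$,
\begin{equation}\label{hyp2}
 \sum_{|J|=k}\|\partial_JF(\vx)\|\le(n/w^4)^k\,\|F(\vx)\|\qquad\text{for all }k\in[s].
\end{equation}
Put $P_B=\sum_{|S\cap B|\le s}\hat F(S)\chi_S$. Then $\E\|F(\vx)-P_B(\vx)\|^2\le4^{-s}$. Moreover, there are sets $G_B\subseteq\cube$ and real functions $g_B$ such that:
\begin{enumerate}
\item[(a)] $g_B$ and the indicator of $G_B$ have $B$-degree at most $3s^5$;
\item[(b)] $|g_B-\|P_B\|^\alpha|\le2^{-s}\|P_B\|^\alpha$ on $G_B$, and $g_B=0$ elsewhere;
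\item[(c)] $\Pr[\vx\notin G_B]\le4\cdot2^{-s}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:local}. We apply the lemma twice, first on the cube and then between the cube and the code.

\subsection{Positivity on the Code}

Let $\mathbf e\in\cube$ have independent entries of mean $\tau=r/n$. Define the smoothing operator
\[
 \mathsf Nv(\vx)=\E\,v(\vx\oplus\mathbf e).
\]
It multiplies $\hat v(S)$ by $(1-2\tau)^{|S|}$. We first show that a smoothed nonnegative function is close to the square of a polynomial of low degree.

\begin{lemma}[Square roots]\label{le:root}
Let $v:\cube\to[0,1]$, $M=\mathsf Nv$, and $W=(M^2+4^{-s})^{1/4}$. Then $\sum_{|S|>D}\hat W(S)^2=O(2^{-s})$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{le:local} with $F=(1,2^sM)$, $\alpha=\frac12$, and $w=q^{11}$. Both $\vx$ and the $w$-element set $B$ are uniform. Note that $r=w^{10}$. Condition~\eqref{hyp1} holds because $(1-2\tau)^2(1+w^7/n)\le1$.

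To verify~\eqref{hyp2}, fix $\vx$ and $k\in[s]$. Computing one coordinate at a time gives, for $|J|=k$,
\[
 |\partial_JM(\vx)|=\Bigl(\frac{1-2\tau}{2\tau(1-\tau)}\Bigr)^k\Bigl|\E\Bigl[v(\vx\oplus\mathbf e)\prod_{i\in J}(e_i-\tau)\Bigr]\Bigr| .
\]
Let $Z=\sum_{|J|=k}\pm\prod_{i\in J}(e_i-\tau)$, with the signs of these expectations. H\"older's inequality and $0\le v\le1$ give
\[
 \sum_{|J|=k}|\partial_JM(\vx)|\le\tau^{-k}\,\E[v(\vx\oplus\mathbf e)Z]\le\tau^{-k}M(\vx)^{1-1/s}(\E Z^s)^{1/s}.
\]
The first moment of $e_i-\tau$ is zero, and all higher moments lie in $[0,\tau]$. Termwise comparison thus yields
\[
 \E Z^s\le\E\Bigl(\sum_i(e_i-\tau)\Bigr)^{ks}\le(ks)^{ks}r^{ks/2}.
\]
For the last step, group the index sequences by their pattern of equalities. There are at most $(ks)^{ks}$ patterns. Only those with at most $ks/2$ classes contribute, and each class contributes a factor of at most $n\tau=r$.

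Since $2^sM^{1-1/s}\le2\|F\|$, we obtain
\[
 \sum_{|J|=k}\|\partial_JF(\vx)\|\le2(s^2n/\sqrt r)^k\|F(\vx)\|\le(n/w^4)^k\|F(\vx)\| .
\]

Now $W=2^{-s/2}\|F\|^{1/2}\le2$. On $G_B$ we have
\[
 \bigl|g_B-\|F\|^{1/2}\bigr|\le2^{-s}\|P_B\|^{1/2}+\|F-P_B\|^{1/2},
\]
and the right-hand side has mean square $O(1)$. Together with Lemma~\ref{le:local}(c), this gives $\E(W-2^{-s/2}g_B)^2=O(2^{-s})$. By~\eqref{parseval},
\[
 \sum_S\hat W(S)^2\Pr[|S\cap B|>3s^5]=O(2^{-s}).
\]
If $|S|>D$, the hypergeometric variable $|S\cap B|$ has mean at least $Dw/n=q$. By Chebyshev's inequality, it exceeds $3s^5$ with probability at least $1/2$.
\end{proof}

The lemma makes $M^{\le D}-(W^{\le D})^2$ small in the mean on the cube. Bounded independence would transfer a bound on its mean square to the code, but no useful bound of that kind follows from the lemma. We therefore divide by a weight that suppresses large values, and pass from the code to the cube one block at a time.

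\begin{lemma}[Transfer]\label{le:transfer}
Let $h_1,h_2$ be real functions of degree at most $D$. Suppose that $\E(h_1^2+h_2^2)\le3$ and $\E|h_2-h_1^2|\le\delta$ on the uniform cube. Then
\[
 \E_{\vx\in C}\,(h_2(\vx))_-=O\bigl((\delta+ns2^{-s})^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Put $h=(h_1,h_2)$ and $\gamma=1/D$, and define
\[
 F=\bigl(1,(\gamma^{|I|/2}\partial_Ih)_{I\subseteq[n]}\bigr),\qquad
 H_\theta=1+\sum_I\theta^{|I|}\|\partial_Ih\|^2 .
\]
Then $\deg F\le D$ and $\|F\|^2=H_\gamma$. Let $\vx$ have any invariant distribution. By~\eqref{parseval},
\begin{equation}\label{meanH}
 \E H_\gamma(\vx)\le\E H_{2\gamma}(\vx)=1+\sum_S(1+2\gamma)^{|S|}\|\hat h(S)\|^2\le24 .
\end{equation}

We check that Lemma~\ref{le:local} applies with $w=q$, $\alpha=-4$, and the set $B$ of Lemma~\ref{le:code}. Condition~\eqref{hyp1} follows from~\eqref{meanH} and $Dq^7\le n$.

With probability at least $1-2^{-s}$, we have $H_{2\gamma}(\vx)\le4^s$. Put $\kappa=\gamma/(2s)$, so that $\gamma+\kappa\le2^{1/s}\gamma$. At such a point, the binomial theorem and H\"older's inequality give
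\[
 \sum_J\kappa^{|J|}\|\partial_JF\|^2=H_{\gamma+\kappa}\le H_\gamma^{1-1/s}H_{2\gamma}^{1/s}\le4\|F\|^2 .
\]
By Cauchy--Schwarz, $\sum_{|J|=k}\|\partial_JF\|\le2(n/\kappa)^{k/2}\|F\|$. Since $n/\kappa=2sn^2/q^{10}$, this proves~\eqref{hyp2}.

Write $Y_0,Y_1,Y_2$ for the coordinates of the target space that hold $1,h_1,h_2$. Define
\[
 Q(Y)=Y_0Y_2-Y_1^2,\qquad\varphi(Y)=\frac{Q(Y)^2}{\|Y\|^4},\qquad
 \Phi=\varphi(F)=\frac{(h_2-h_1^2)^2}{H_\gamma^2}.
\]
On $\{\|Y\|\ge1\}$, the function $\varphi$ takes values in $[0,1]$. It is also 4-Lipschitz there in the Euclidean norm, being $Q^2$ composed with the projection onto the unit ball.

Obtain $\vx'$ from $\vx$ by replacing the bits in $B$ with independent uniform bits. Given $B$, the distribution of $\vx'$ is again invariant. Also given $B$, \emph{every function of $B$-degree at most $t$ has the same mean at $\vx$ and at $\vx'$}. Indeed, $\chi_S(\vx)=\chi_S(\vx')$ if $S\cap B=\emptyset$. If $1\le|S\cap B|\le t$, both means vanish by Lemma~\ref{le:code}(c).

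This applies to the indicator of $G_B$, so $\Pr[\vx'\notin G_B]\le4\cdot2^{-s}$. By~\eqref{parseval}, the mean square of $F-P_B$ is at most $4^{-s}$ at $\vx'$ as well. Consider $\Psi_B=Q(P_B)^2g_B$. It differs from $\varphi(P_B)$ by at most $2^{-s}$ on $G_B$, and by at most one elsewhere. Hence
\[
 \E|\Phi-\Psi_B|=O(2^{-s})\qquad\text{both at $\vx$ and at $\vx'$.}
\]
The $B$-degree of $\Psi_B$ is at most $4s+3s^5\le t$. Therefore
\[
 |\E\Phi(\vx)-\E\Phi(\vx')|=O(2^{-s}).
\]

Start from the uniform distribution on $C$ and repeat this step $ns$ times with independent blocks. Except with probability $ne^{-qs}\le2^{-s}$, the blocks cover $[n]$, and then the result is uniform on the cube. Since $|h_2-h_1^2|\le H_\gamma$ and $H_\gamma\ge1$, we have $\Phi\le|h_2-h_1^2|$. It follows that
\[
 \E_C\Phi\le\delta+O(ns2^{-s}).
\]
Finally, $(h_2)_-$ is bounded both by $|h_2-h_1^2|$ and by $H_\gamma^{1/2}$, and so by their geometric mean $\Phi^{1/4}H_\gamma^{3/4}$. H\"older's inequality and~\eqref{meanH} complete the proof.
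\end{proof}

\begin{theorem}[Positivity]\label{thm:positive}
Every $v:\cube\to[0,1]$ satisfies
\[
 \E_{\vx\in C}\bigl((\mathsf Nv)^{\le D}(\vx)\bigr)_-=O(2^{-s/8}).
\]
\end{theorem}

\begin{proof}
With $M$ and $W$ from Lemma~\ref{le:root}, take $h_1=W^{\le D}$ and $h_2=M^{\le D}$. Then $\E(h_1^2+h_2^2)\le3$. On the uniform cube,
\begin{align*}
 \E|h_2-h_1^2|&\le\E|h_2-M|+\E|M-W^2|+\E|(W-h_1)(W+h_1)|\\
 &\le(1-2\tau)^D+2^{-s}+O(2^{-s/2}).
\end{align*}
Since $\tau D=q^{100}$, Lemma~\ref{le:transfer} applies with $\delta=O(2^{-s/2})$.
\end{proof}

\subsection{From Positivity to Size}

A \emph{nonnegative factorization} of a matrix writes its entries as $\sum_ju_j(\vx)v_j(\va)$ with $u_j,v_j\ge0$. We use the following consequence of Farkas' lemma, due to Yannakakis~\cite{Yan}. If a polyhedron has size $N$, then the slacks of its valid inequalities at its points have a nonnegative factorization with $N+1$ terms.

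As in~\cite{CLRS,KMR}, we exclude a factorization by a linear functional that is negative on the matrix and almost nonnegative on each term.

\begin{theorem}[Distance matrix]\label{thm:rank}
Every nonnegative factorization of
\[
 \bigl(d_H(\vx,\va)-2r\bigr)_{\vx\in C,\ \va\in A}
\]
has at least $2^{s/9}$ terms.
\end{theorem}

\begin{proof}
Take a factorization with $N$ nonzero terms. Scale it so that $\max v_j=1$, which forces $u_j\le n$. Extend each $v_j$ by zero outside $A$. For a function $\phi$ on $C\times\cube$, define
\[
 \mathcal L(\phi)=\E_{\vx\in C}\bigl(\mathsf N\phi(\vx,\cdot)\bigr)^{\le D}(\vx).
\]
Theorem~\ref{thm:positive} gives
\[
 \mathcal L\bigl((d_H-2r)1_A\bigr)\ge-O(Nn2^{-s/8}).
\]

On the other hand, $d_H(\vx,\cdot)$ has degree one, so $\mathcal L(d_H-2r)=\tau n-2r=-r$. We have
\[
 d_H(\vx,\va)-2r=\frac n2-2r-\frac12\sum_i\chi_{\{i\}}(\vx)\chi_{\{i\}}(\va),
\]
and the absolute values of these coefficients sum to at most $n$. Multiply any of the characters in $\va$ by $1-1_A$. The product has root mean square at most $1/n$. By~\eqref{parseval}, the same bound holds on $C$ after smoothing and truncation. Hence $|\mathcal L((d_H-2r)(1-1_A))|\le1$.

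We conclude that $r-1=O(Nn2^{-s/8})$. As $n$ is a fixed power of $s$, the claim follows.
\end{proof}

\begin{remark}
Extend $d_H(\cdot,\va)$ to an affine function on $\R^n$. By Theorem~\ref{thm:rank}, for every polyhedron of size below $2^{s/9}-1$ that contains $C$, there is an $\va\in A$ for which this function takes a value below $2r$ on the polyhedron. The true distance from $\va$ to $C$ is at least $8n/q^2$. All such relaxations of the nearest codeword problem thus have integrality gap at least $n/q^{112}\ge n^{1-\eta}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f=f_n$ from Lemma~\ref{le:function}. Consider an approximation of size $N$ whose accuracy $\eps$ and curvature $\lambda$ are at most $n^{1-\eta}\le n/q^{113}$. Put
\[
 \Lambda=2\lambda+1+\eps\le4n/q^{113}.
\]

For each $\va\in A$, choose a paraboloid $p_\va$ of the approximation with $p_\va(\va)\ge f(\va)-\eps$. Then $p_\va(\va)\ge n/q^2-\eps\ge2r\Lambda$.

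Changing coordinate $i$ of $\va$ by $+1$ or by $-1$ gives a point of $\dom\cap\Z^n$. Since $p_\va\le f$ there, each of the two resulting increments of $p_\va$ is at most $1+\eps$. Their sum is at least $-2\lambda$, so each is at least $-\Lambda$. By separability, for $\vx\in\cube$,
\[
 p_\va(\vx)=p_\va(\va)+\sum_i\delta_i(\va)1[x_i\ne a_i]\qquad\text{with }\delta_i(\va)\ge-\Lambda .
\]
Rearranging gives
\[
 \Lambda\bigl(d_H(\vx,\va)-2r\bigr)=-p_\va(\vx)+\sum_i\bigl(\Lambda+\delta_i(\va)\bigr)1[x_i\ne a_i]+\bigl(p_\va(\va)-2r\Lambda\bigr).
\]

For $\vx\in C$ we have $f(\vx)=0$, so $(\vx,(x_i^2)_i,0)$ lies in the linearization. The first summand is a slack at this point and has a nonnegative factorization with $N+1$ terms. The sum over $i$ needs at most $2n$ terms, and the last summand one. Theorem~\ref{thm:rank} gives $N+2n+2\ge2^{s/9}$. Since $n=s^{12m^2}$, we may take $c=1/(13m^2)$.
\end{proof}

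\section{Large Curvature -- Construction}\label{sec:upper}

Convexifying a circuit gate by gate can double the error at every level. The following lemma avoids this.

\begin{lemma}\label{le:circuit}
Let $\Gamma$ be a map between Boolean vectors, computed by a circuit with $T\ge2$ wires, including inputs and outputs. There is a polytope of size $T^{O(\log T)}$ that contains the graph of $\Gamma$ and whose points $(\vu,\mathbf o)$ satisfy
\[
 \|\mathbf o-\Gamma(\va)\|_\infty\le2\|\vu-\va\|_1\qquad\text{for every Boolean input }\va .
\]
\end{lemma}

The proof is in Appendix~\ref{app:circuit}. The idea of controlling the error by low-degree extensions of intermediate states is due to Kalai, Raz and Rothblum~\cite{KRR}. It was applied to linear programming in~\cite{KRRe}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $b=\lfloor\log_2U\rfloor+1$. For $0\le k\le b$ and $0\le\sigma<2^b$, define the rounding
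\[
 c_{k,\sigma}(j)=\max\bigl\{0,\ 2^k\lfloor(j+\sigma)/2^k\rfloor-\sigma\bigr\},
\]
and put $c_{b+1,\sigma}=0$. We apply these maps coordinatewise. The difference
\[
 d_{k,\sigma}(\va)=f(c_{k,\sigma}(\va))-f(c_{k+1,\sigma}(\va))
\]
depends only on $c_{k,\sigma}(\va)$ and has absolute value at most $nL2^k$. A circuit of size $T^{O(1)}$ computes the binary digits of $d_{k,\sigma}(\va)+nL2^k$ from the indicators $1[c_{k,\sigma}(a_i)=j]$. The weights of these digits sum to at most $4nL2^k$.

For each $i$, introduce a probability vector $(\pi_{ij})_{j=0}^U$ with $x_i=\sum_jj\pi_{ij}$. Apply Lemma~\ref{le:circuit} to each of the circuits, with the input indicators replaced by their expectations under $\pi$. Reading the outputs as numbers and subtracting $nL2^k$ gives variables $y_{k,\sigma}$. For every $\va\in\{0,\dots,U\}^n$, they satisfy
\[
 |y_{k,\sigma}-d_{k,\sigma}(\va)|\le16nL2^k\sum_{i,j}\pi_{ij}\,1[c_{k,\sigma}(j)\ne c_{k,\sigma}(a_i)].
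\]
The average of the last indicator over $\sigma$ is at most $|j-a_i|/2^k$. Put $y=f(\mathbf 0)+2^{-b}\sum_{k,\sigma}y_{k,\sigma}$ and $\lambda=16nL(b+1)$. Telescoping over $k$ yields
\begin{equation}\label{stable}
 |y-f(\va)|\le\lambda\sum_{i,j}\pi_{ij}|j-a_i|\le\lambda\sum_{i,j}\pi_{ij}(j-a_i)^2 .
\end{equation}

Let $g(\vx)$ be the minimum of $y+\lambda\sum_{i,j}j^2\pi_{ij}$ subject to these constraints. This function is convex and piecewise linear on $[0,U]^n$. Hence $p=g-\lambda\|\cdot\|^2$ is a maximum of paraboloids with curvature $\lambda$ and size $T^{O(\log T)}$. By~\eqref{stable},
\begin{equation}\label{minorant}
 p(\vx)\ge f(\va)-\lambda\|\vx-\va\|^2 .
\end{equation}
The exact computation on input $\va$ is feasible, so $p(\va)=f(\va)$.

(b) The integer function $\tilde f$ computed by the circuit is 3-Lipschitz. Apply (a) to obtain $\tilde p$ with curvature $\tilde\lambda=48n(b+1)$. Let $\vx\in[0,U]^n$. Inequality~\eqref{minorant} at a nearest integer point $\va$ gives $\tilde p(\vx)\ge\tilde f(\va)-\tilde\lambda n/4$. If $\va$ is instead an unbiased random rounding of $\vx$, convexity of $\tilde p+\tilde\lambda\|\cdot\|^2$ gives $\tilde p(\vx)\le\E\tilde f(\va)+\tilde\lambda n/4$.

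In both cases, $\tilde f(\va)$ is within $n+1$ of $Uf(\vx/U)/L$. Thus $\tilde p(\vx)$ is within $\tilde\lambda n$ of this value. Consequently,
\[
 \vx\mapsto(L/U)\bigl(\tilde p(U\vx)-\tilde\lambda n\bigr)
\]
is a parabolic approximation of $f$ with accuracy $2\tilde\lambda nL/U$ and curvature $\tilde\lambda LU$. Choose the least $U$ for which this accuracy is at most $\eps$.
\end{proof}

\section{Conclusion \& Future Work}\label{sec:conclusion}

Every efficiently computable Lipschitz constraint admits a parabolic relaxation of quasi-polynomial size, provided that the curvature may grow by a polynomial factor. For integer variables, the necessary and sufficient factor is $n^{1\pm o(1)}$. Smoothness and good conditioning do not remove the need for it.

Three questions remain open here. For continuous variables, we locate the factor only between $n^{1-o(1)}$ and $n^2$, up to logarithms. Our lower bound concerns linear formulations, and Lemma~\ref{le:root} uses that the factors are scalar, so the proof does not cover semidefinite ones. Finally, the constant $c$ is very small. The theorem gives no bound in the low dimensions in which the relaxations of~\cite{GBM,Goess} are currently used.

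\appendix
\section{Proofs of the Remaining Lemmata}\label{app}

\subsection{Proof of Lemma~\ref{le:code}}\label{app:code}

Index the coordinates by $\omega\in\F_q^m$. Put $\Delta=q/(4t^2)$ and
\[
 C=\Bigl\{\vx\in\F_2^n\Bigm|\sum_\omega x_\omega\phi(\omega)=0\text{ for all polynomials $\phi$ over $\F_q$ with }\deg\phi\le\Delta\Bigr\}.
\]
The words of $C^\perp$ are the functions $\operatorname{Tr}\phi$, where $\operatorname{Tr}:\F_q\to\F_2$ is the trace.

We first consider a univariate polynomial $\psi$ of degree less than $q/(4t)$. Each of its exponents has at least $\log_2(4t)$ zeros among its $\log_2q$ binary digits. Reducing $\operatorname{Tr}\psi(u)=\sum_j\psi(u)^{2^j}$ modulo $u^q-u$ only rotates these digits. The result has degree at most $q-4t$. Hence $\operatorname{Tr}\psi$ either vanishes on $\F_q$ or is nonzero at $4t$ or more points.

If a dual word is nonzero at $\omega$, it is therefore nonzero at another point of every line through $\omega$. There are $(n-1)/(q-1)\ge n/q$ such lines, which proves (a).

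Let $B=\{(u,\zeta_2(u),\dots,\zeta_m(u))\mid u\in\F_q\}$, where the $\zeta_i$ are independent uniform polynomials of degree less than $t$. Their values at any $t$ distinct arguments are independent and uniform, which proves (b). The restriction of $\phi$ to this curve has degree less than $q/(4t)$, which proves (c).

Let the rows of $V\in\F_q^{\ell\times n}$ be the value tables of the monomials of degree at most $\Delta/2$. They are linearly independent, and
\[
 \ell=\binom{\Delta/2+m}{m}\ge\Bigl(\frac{\Delta}{2m}\Bigr)^m=\frac{n}{(8m)^mq}.
\]
Define
\[
 R(\vx)=\operatorname{rank}\bigl(V\operatorname{diag}(\vx)V\T\bigr).
\]
The matrix vanishes on $C$, and flipping one bit changes it by a matrix of rank one.

Choose $\ell$ independent columns of $V$ and fix the bits of all other columns. After a change of basis, the matrix is $Y+\operatorname{diag}(\vu)$ with $Y$ fixed and $\vu\in\{0,1\}^\ell$. The matrices for complementary $\vu$ differ by the identity, so the mean rank is at least $\ell/2$. By the bounded differences inequality, the rank is below $\ell/4$ with probability at most $e^{-\ell/8}\le n^{-2}$. Since $\ell/4\ge8n/q^2$, this proves (d). \qed

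\subsection{Proof of Lemma~\ref{le:function}}\label{app:function}

We use the regularization of Lasry and Lions~\cite{LL}. Define
\begin{align*}
 \psi(\vx)&=\max_{\vy\in\cube}\bigl(R(\vy)+2\vx\T\vy-\|\vy\|^2\bigr),\\
 e(\vz)&=\min_{\vx'\in\R^n}\bigl(\psi(\vx')+\|\vx'-\vz\|^2\bigr),\\
 8f_n(\vx)&=e(2\vx)-2\|\vx\|^2 .
\end{align*}
Let $\vx\in\cube$. Choosing $\vy=\vx$ gives $8f_n(\vx)\ge R(\vx)$. Choosing $\vx'=\vx$ gives $8f_n(\vx)\le\max_\vy(R(\vy)-d_H(\vx,\vy))=R(\vx)$.

The function $\psi$ is convex, with subgradients in $[0,2]^n$. Its Moreau envelope $e$ is therefore convex, and $\nabla e$ is 2-Lipschitz with values in $[0,2]^n$. It follows that $8f_n$ has a 4-Lipschitz gradient. On $[-1,2]^n$, its partial derivatives lie in $[-8,8]$. This proves property (b).

To evaluate $\psi$, we must maximize $R(\vy)+\mathbf c\T\vy$ for rational $\mathbf c$. The matrix
\[
 \begin{pmatrix}I_n&\operatorname{diag}(\vy)V\T\\ V&0\end{pmatrix}
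\]
has rank $n+R(\vy)$. Each of its first $n$ rows has two versions, according to the value of $y_i$. Give version $y_i$ the weight $1+c_iy_i-\max\{c_i,0\}$, and give the last $\ell$ rows weight one. Consider linearly independent sets containing at most one version of each row. Their maximum weight is
\[
 \max_\vy\bigl(n+R(\vy)+\mathbf c\T\vy\bigr)-\sum_i\max\{c_i,0\}.
\]
For one inequality, take a row basis for an optimal $\vy$. For the other, complete a given set with versions of weight one.

This is a weighted intersection of a linear and a partition matroid, which is solvable in polynomial time~\cite{GLS}. The minimizer defining $e(\vz)$ lies in $\vz-[0,1]^n$. The ellipsoid method~\cite{GLS} thus evaluates $e$ to any requested number of digits in polynomial time. This proves property (a). \qed

\subsection{Proof of Lemma~\ref{le:local}}\label{app:local}

For every $S$,
\[
 \Pr[|S\cap B|>s]\le\binom{|S|}{s}(w/n)^s\le w^{-6s}(1+w^7/n)^{|S|}.
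\]
With~\eqref{parseval} and~\eqref{hyp1}, this gives
\begin{equation}\label{remainder}
 \E\sum_{J\subseteq B,\ |J|\le s}\|\partial_J(F-P_B)(\vx)\|^2\le(w+1)^s8^sw^{-6s}.
\end{equation}
The first assertion follows.

\smallskip\noindent\emph{A decision tree.}
Fix $B$ and the bits outside $B$. On the remaining subcube, $P=P_B$ has degree at most $s$, and $\|P\|\ge1$. We build a decision tree that makes $\|P\|$ nearly constant. It adapts the familiar procedure of querying monomials of maximal degree~\cite{Mid}. Put $\theta_k=w^{-2k}$.

If $\max\|P\|>w^s$, the tree \emph{fails} immediately. Otherwise it proceeds in phases. Let $\mu$ be the maximum of $\|P\|$ on the subcube at the start of a phase. The phase has rounds $k=s,s-1,\dots,1$. Before round $k$, we maintain
\[
 \|\partial_JP\|\le\theta_{k+1}\mu
\]
on the current subcube, for all sets $J$ of $k+1$ free variables. For $k=s$ this holds by the degree bound.

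In round $k$, call a set $J$ of $k$ free variables \emph{large} if $\|\partial_JP\|>\theta_k\mu$ somewhere on the current subcube. By the invariant, $\partial_JP$ varies there by at most $2w\theta_{k+1}\mu\le\theta_k\mu/2$. A large set therefore satisfies
\begin{equation}\label{large}
 \|\partial_JP\|\ge\tfrac12\theta_{|J|}\|P\|
\end{equation}
at every point of the current subcube. Choose a maximal family of disjoint large sets. If it has at least $s$ members, the tree fails. Otherwise it queries all their variables. No large set remains entirely free, so the invariant holds for the next round.

After round one, $P$ varies by at most $2w\theta_1\mu=2\mu/w$. Let $\mu'$ be the new maximum of $\|P\|$. If $\mu'\ge\mu/2$, the tree \emph{succeeds}. Otherwise a new phase begins. There are at most $s^2+1$ phases, each with at most $s^3$ queries. The depth is thus at most $2s^5$.

At a successful leaf, $\|P\|^2=\mu'^2(1-z)$, where $z$ is a polynomial of degree at most $2s$ with values in $[0,8/w]$ on the leaf. The Taylor polynomial of order $s$ of $(1-z)^{\alpha/2}$ has relative error at most $2^{-s}$ on this interval. Define $g_B$ on the leaf as $\mu'^\alpha$ times this polynomial. Let $G_B$ be the union of all successful leaves, over all values of the bits outside $B$, and put $g_B=0$ elsewhere. Since $2s^5+2s^2\le3s^5$, this proves (a) and (b).

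\smallskip\noindent\emph{The failure probability.}
We exclude three events, each of probability at most $2^{-s}$.

The first is that $\max\|P\|>w^s$ on the subcube through $\vx$. There, $P$ has at most $(w+1)^s$ Fourier coefficients. By~\eqref{parseval}, their squared norms have expected sum at most $8^s$. Hence $\E\max\|P\|^2\le(8(w+1))^s$, and Markov's inequality applies.

The second is that $\|\partial_J(F-P_B)(\vx)\|>\theta_s/4$ for some $J\subseteq B$ with $|J|\le s$, possibly empty. Its probability is bounded using~\eqref{remainder}. The third is that~\eqref{hyp2} fails.

Call $J\subseteq[n]$, with $1\le|J|\le s$, \emph{heavy} if
\[
 \|\partial_JF(\vx)\|\ge\theta_{|J|}\|F(\vx)\|/8 .
\]
Outside the second event, $\|P(\vx)\|\ge\max\{1,\|F(\vx)\|/2\}$, so a set satisfying~\eqref{large} at $\vx$ is heavy. If the tree fails outside the three events, then $B$ contains $s$ disjoint heavy sets.

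The heavy sets depend only on $\vx$. Under~\eqref{hyp2}, at most $8w^{2k}(n/w^4)^k$ of them have size $k$. A union of $s$ of them has at most $s^2$ elements, and $B$ is independent of $\vx$. The remaining failure probability is therefore at most
\[
 \Bigl(\sum_{k=1}^s8w^{2k}(n/w^4)^k(w/n)^k\Bigr)^s\le(16/w)^s\le2^{-s}.
\]
This proves (c). \qed

\subsection{Proof of Lemma~\ref{le:circuit}}\label{app:circuit}

Let $w_1,\dots,w_T$ be the wires in topological order. The first $N$ are the inputs, and gates have fan-in at most two. Put $d=\lceil\log_2T\rceil$ and choose a prime $p\in[8Td,16Td]$. Assign distinct points $\omega_j\in\{0,1\}^d$ to the wires. Let $\delta_j$ be the multilinear polynomial over $\F_p$ that is one at $\omega_j$ and zero elsewhere on $\{0,1\}^d$. For $k\in[T]$ and $\omega\in\F_p^d$, define
\[
 V_k(\omega)=\sum_{j\le k}w_j\delta_j(\omega),\qquad V_0=0 .
\]

Regard the wires and the values $V_k(\omega)$ as discrete variables. They obey the gate relations and the following rules:
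\begin{enumerate}
\item $V_k(\omega_j)=w_j$ for $j\le k$;
\item $V_k(\omega)=V_{k-1}(\omega)+w_k\delta_k(\omega)$;
\item on an axis-parallel line, each value of $V_k$ is the affine interpolation of its values at the parameters zero and one.
\end{enumerate}
For each set of at most five variables, the linear program contains a probability distribution on the assignments that obey all relations and rules within the set. These distributions have consistent marginals. We project onto the probabilities that the input and output wires equal one. The size is $(Tp^d)^{O(1)}=T^{O(\log T)}$, and every exact computation is feasible.

Fix a feasible point and an input $\va$. Call a variable \emph{wrong} if it differs from its value in the computation on $\va$. With $\omega$ uniform in $\F_p^d$, put
\[
 b_j=\Pr[w_j\text{ wrong}],\qquad e_k=\E_\omega\Pr[V_k(\omega)\text{ wrong}],\qquad\nu=d/p\le1/(8T).
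\]

Let $j\le k$. Two distinct affine functions on a line agree in at most one point. By rule (3), replacing one coordinate of a fixed $\omega$ by a uniform element therefore preserves at least a fraction $1-1/p$ of the probability that both $w_j$ and $V_k(\omega)$ are wrong. Each comparison here involves at most four variables. Start at $\omega_j$, use rule (1), and replace all $d$ coordinates in turn. This gives
\[
 \E_\omega\Pr[w_j\text{ wrong},\ V_k(\omega)\text{ wrong}]\ge(1-\nu)b_j .
\]
Consequently,
\[
 b_j\le\frac{e_k}{1-\nu},\qquad
 \E_\omega\Pr[w_j\text{ wrong},\ V_k(\omega)\text{ not wrong}]\le\frac{\nu e_k}{1-\nu}.
\]

Rule (2) gives $e_N\le\sum_{j\le N}b_j=\|\vu-\va\|_1$. For $k>N$, suppose that $V_k(\omega)$ is wrong and $V_{k-1}(\omega)$ is not. Then one of the arguments of gate $k$ is wrong. This implication involves at most five variables, so
\[
 e_k\le\Bigl(1+\frac{2\nu}{1-\nu}\Bigr)e_{k-1}.
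\]
It follows that every wire satisfies
\[
 b_j\le\frac1{1-\nu}\Bigl(1+\frac{2\nu}{1-\nu}\Bigr)^T\|\vu-\va\|_1\le2\|\vu-\va\|_1 .
\]
For the output wires, this is the claim. \qed

\end{document}
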